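\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\let\ge=\geqslant
\let\le=\leqslant
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Linear Decomposition Complexity and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $y$ be a table with $n$ entries. We want to compute
$y(x\oplus z)$, or $y(x+z\bmod n)$, from two messages $a(x,y)$ and
$b(y,z)$. Counting shows that their total length must be
$\Omega(\sqrt n)$. We prove that if the messages are linear in $y$, or
if the decoder is linear, then the length must be
$n^{\varphi-o(1)}$, where $\varphi=(\sqrt5-1)/2=0.618\ldots$ The same
argument shows that one-round, perfectly private two-server
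information retrieval with linear answers needs communication
$\Omega(\log^{3/2}n)$. The proofs use a recent theorem of OpenAI on
Euclidean prices of tensors. We obtain no new bound for unrestricted
Boolean decompositions.
\end{abstract}

\section{Introduction}

Which functions of three variables can be assembled from functions of
two? This is the theme of Hilbert's 13th problem. Shen~\cite{shen}
studied a quantitative form of it: write
$$
T(x,y,z)=t(a(x,y),b(y,z))
$$
and make the messages $a(x,y)$ and $b(y,z)$ as short as possible. The
interesting case is when $x$ and $z$ are much shorter than $y$. Each
sender then sees almost all of the input, but does not know which part
of it matters.

The basic example is the \emph{addressing function}, also called
Sum-Index. Here $y$ is a table with $n$ entries, $x$ and $z$ are
positions in it, and
$$
T(x,y,z)=y(x\oplus z)\qquad\text{or}\qquad T(x,y,z)=y(x+z\bmod n).
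$$
Shen singles out the first function and asks about the second. Both
have been studied in communication complexity since the 1990s. The
lower bound $\Omega(\sqrt n)$ is proved by
counting~\cite{nw,prs,bgkl}. The upper bounds are surprisingly small.
For addition modulo $n$, sublinear decompositions were found by
Pudl\'ak, R\"odl and Sgall~\cite{prs} and by
Ambainis~\cite{ambainis}. For $\oplus$, Babai, G\'al, Kimmel and
Lokam~\cite{bgkl} obtained $O(n^{0.92})$, and Ambainis and
Lokam~\cite{al} obtained $O(n^{0.73})$.

All these decompositions are \emph{linear}: apart from $x$ and $z$
themselves, the messages consist of sums of table entries. Could
better linear algebra bring the exponent down to $1/2$? As far as we
know, no larger exponent has been proved in a lower bound for the
addressing function, even for linear decompositions.

We show that it cannot. Over every field, a linear decomposition needs
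messages of length at least
$$
n^{\varphi}\,2^{-4\sqrt{\log n}},\qquad
\varphi=\frac{\sqrt5-1}{2}=0.618\ldots
$$
(Theorem~\ref{th:golden}; logarithms are binary). The bound holds for
every group operation, and in fact for every Latin square. It also
holds for arbitrary messages if the decoder is linear, and for
continuously differentiable real messages with an arbitrary decoder.
For linear messages over $\F_2$, the exponent stays the same if we only
ask for a slight advantage over guessing (Theorem~\ref{th:prob}).

These bounds come from one inequality (Theorem~\ref{th:main}), which
remains useful when $x$ and $z$ are much longer than $\log n$ and
only some pairs $(x,z)$ have to be served. This is the situation in
private information retrieval with two servers. For one-round,
perfectly private schemes with linear answers we get a
superlogarithmic lower bound on communication (Theorem~\ref{th:pir}).
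To our knowledge, only logarithmic bounds were known for this class.

We use one deep result without proof. It is a theorem of
OpenAI~\cite{openai} that assigns a price to every tensor whose factors
are placed at points of the Euclidean plane. OpenAI, and then Cao, Qi
and Wang~\cite{cqw}, applied it to the rigidity of the
Walsh--Hadamard matrix. We follow their plan: a tensor of high price
is split into two summands, and each summand is shown to be cheap. Our
contribution is a tensor and a placement that make this plan work for
decompositions, together with the estimates for their prices.

\section{Linear decompositions}\label{sec:linear}

It is convenient to allow partial addressing functions from the start.
A \emph{pattern} with parameters $(n,R,M)$ consists of two sets $X$
and $Z$, each of size at most $R$, and $n$ matchings
$E_1,\ldots,E_n\subseteq X\times Z$, each of size $M\ge1$. (In a
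matching, different pairs have different first components and
different second components. Different matchings may intersect.) We
write $E$ for the set of all triples $(i,x,z)$ with $(x,z)\in E_i$.
A triple is a request: from the messages for $x$ and $z$ one should be
able to find~$y_i$.

For example, let $*$ be an operation on $\{1,\ldots,n\}$ whose table
is a Latin square. The function $y(x*z)$ corresponds to the pattern
$E_i=\{(x,z): x*z=i\}$, with $R=M=n$.

Fix a field $\F$ and integers $u,v\ge1$. A \emph{decomposition of
size $(u,v)$} consists of messages $a(x,y)\in\F^u$ and
$b(y,z)\in\F^v$, defined for $y\in\F^n$, and decoders $t_{i,x,z}$ such
that
\begin{equation}\label{eq:dec}
t_{i,x,z}(a(x,y),b(y,z))=y_i
\end{equation}
for all $(i,x,z)\in E$ and all $y$. Unlike in~\cite{shen}, the decoder
gets $x$ and $z$ for free. This can only strengthen a lower bound.

A \emph{linear decomposition of size $(u,v)$} is a family of subspaces
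$A_x,B_z\subseteq\F^n$ with $\dim A_x\le u$ and $\dim B_z\le v$ such
that
\begin{equation}\label{eq:lin}
e_i\in A_x+B_z\qquad\text{for all }(i,x,z)\in E,
\end{equation}
where $e_i$ is the $i$th basis vector. Such a family gives a
decomposition: the messages are the dot products of $y$ with vectors
spanning $A_x$ and $B_z$. The converse holds under any one of three
assumptions.

\begin{proposition}\label{pr:linear}
A decomposition of size $(u,v)$ yields a linear decomposition of the
same size in each of the following cases.

\textup{\textbf{(1)}} The messages are affine functions of $y$; the
decoders are arbitrary.

\textup{\textbf{(2)}} The decoders are affine; the messages are
arbitrary. Here \eqref{eq:dec} is needed only for $y\in\{0,1\}^n$.

\textup{\textbf{(3)}} $\F=\mathbb{R}$ and the messages are
continuously differentiable in $y$; the decoders are arbitrary.
\end{proposition}

The arguments are standard. The third case is the one closest to
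Hilbert's problem; the use of gradients in such a setting goes back at
least to Abelson~\cite{abelson}.

\begin{proof}
\textbf{1}. Let $A_x$ and $B_z$ be spanned by the linear parts of the
components of the two messages. If $e_i\notin A_x+B_z$, there is a
vector $y^*$ orthogonal to $A_x+B_z$ with $y^*_i=1$. Adding $y^*$ to
$y$ changes $y_i$ but neither message, so \eqref{eq:dec} fails.

\textbf{2}. For each component $a_j$ of the first message, take the
vector whose $d$th coordinate is $a_j(x,e_d)-a_j(x,0)$. Let $A_x$ be
the span of these $u$ vectors, and define $B_z$ in the same way.
Subtract \eqref{eq:dec} for $y=0$ from \eqref{eq:dec} for $y=e_d$.
Doing this for all $d$, we see that $e_i$ is a linear combination of
our $u+v$ vectors, with the coefficients of $t_{i,x,z}$.

\textbf{3}. For each pair $x,z$, the derivative of the map
$y\mapsto(a(x,y),b(y,z))$ has locally constant rank on an open dense
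set. Choose a point $y^0$ that lies in all these finitely many sets.
Let $A_x$ and $B_z$ be spanned by the gradients of the components of
the messages at $y^0$. By the constant rank theorem, every vector
orthogonal to $A_x+B_z$ is tangent at $y^0$ to a curve on which both
messages are constant. If $(i,x,z)\in E$, then $y_i$ is constant on
this curve too, so the vector is orthogonal to $e_i$. This
proves~\eqref{eq:lin}.
\end{proof}

\section{Lower bounds}

\subsection{Prices of tensors}

Let $S$ be a finite set of at least two points in the Euclidean plane,
called \emph{sites}. A \emph{tensor on $S$} is an element of
$\bigotimes_{s\in S}V_s$, where the $V_s$ are finite-dimensional
spaces over $\F$. We write $[c]_s$ for the basis vector of $V_s$ named
$c$. A site that is not mentioned in a formula carries the space $\F$
and the vector~$1$. Tensor products and direct sums are taken site by
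site. A \emph{local map} applies a separate linear map at each site;
linear functionals are allowed.

For a nonempty $S'\subseteq S$, let $h(S')$ be half the perimeter of
its convex hull. For two points this is their distance. A
\emph{common label} on $S'$ with $m$ values is the tensor
$$
\sum_{c=1}^m\ \bigotimes_{s\in S'}[c]_s .
$$
A common label on two sites is a \emph{wire}.

We need one more operation. Suppose that the basis vectors at two
sites $s_1,s_2$ have marks from a set of size at most $m$, and that
the two marks agree in every basis term that occurs in a tensor
$\Theta$. To \emph{copy the mark from $s_1,s_2$ to $s_3$} means to
append the factor $[c]_{s_3}$ to each term, where $c$ is the mark of
that term.

The next theorem is due to OpenAI~\cite{openai}. We quote the part we
need from the statement in~\cite[Theorem~2.1, parts 1 and~2]{cqw}.

\begin{theorem}[OpenAI]\label{th:price}
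Let $\F$ be algebraically closed. There is a nonnegative function
$\Phi$ on tensors on $S$ that is additive on direct sums, is
multiplicative on tensor products and does not increase under local
maps, such that the \emph{price} $P(\Theta)=h(S)\log\Phi(\Theta)$ has
the following properties.

\textup{\textbf{(Labels)}} A common label on $S'\subseteq S$ with $m$
values has price $h(S')\log m$.

\textup{\textbf{(Copying)}} Copying a mark with at most $m$ values
from $s_1,s_2$ to $s_3$ increases the price by at most
$$
\tfrac12\bigl(|s_1-s_3|+|s_2-s_3|-|s_1-s_2|\bigr)\log m .
$$
\end{theorem}

Thus prices add under tensor products and do not increase under local
maps. (The zero tensor has price $-\infty$.) The ordinary sum of two
tensors in the same space is a local image of their direct sum. Hence
$\Phi(\Theta+\Theta')\le 2\max(\Phi(\Theta),\Phi(\Theta'))$, that is,
\begin{equation}\label{eq:sum}
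P(\Theta+\Theta')\le\max\bigl(P(\Theta),P(\Theta')\bigr)+h(S).
\end{equation}

\subsection{A general inequality}

\begin{theorem}\label{th:main}
Suppose that a pattern with parameters $(n,R,M)$, where $R\ge n\ge2$,
has a linear decomposition of size $(u,v)$ over some field. Put
$$
\nu=\log n,\qquad \rho=\log R,\qquad \eta=\log(R/M),\qquad
\Delta=4\sqrt{\nu(1+\eta)},
$$
and let $\alpha=\log u+\Delta$ and $\beta=\log v+\Delta$. Then
\begin{equation}\label{eq:main}
\alpha(\alpha+\rho)+\beta(\beta+\rho)\ge2\nu^2 .
\end{equation}
\end{theorem}

Figure~\ref{fig} shows the idea for $\eta=0$ and $u=v$. We attach a
tensor to the pattern. Its price is at least the weighted length of
the left network, in which lines of weights $\nu$ and $\rho/2$ cross
at a right angle. A decomposition splits this tensor into two
summands. The first can be built along the right network, where the
two lines share a short segment of weight $\rho/2+\log u$. The second
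can be built along the mirror image. Sharing a segment saves length
as soon as its weight is less than $\sqrt{\nu^2+\rho^2/4}$. But
by~\eqref{eq:sum}, the two summands cannot both be much cheaper than
their sum.

\begin{figure}[h]
\begin{center}
\begin{tikzpicture}[scale=1.6]
\draw (0,1) node[above]{$p$} -- (0,-1) node[below]{$-p$};
\draw[dashed] (-1,0) node[left]{$-r$} -- (1,0) node[right]{$r$}
   -- (0,1) -- (-1,0);
\begin{scope}[xshift=3.4cm]
\draw (0,1) node[above]{$p$} -- (0.15,0.3) node[left]{$q$};
\draw (0,-1) node[below]{$-p$} -- (-0.15,-0.3) node[right]{$-q$};
\draw[line width=2pt] (0.15,0.3) -- (-0.15,-0.3);
\draw[dashed] (-0.15,-0.3) -- (-1,0) node[left]{$-r$} -- (0,1)
   -- (1,0) node[right]{$r$} -- (0.15,0.3);
\end{scope}
\end{tikzpicture}
\end{center}
\caption{Thin lines have weight $\nu$, dashed lines have weight
$\rho/2$, and the thick segment has weight $\rho/2+\log u$.}
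\label{fig}
\end{figure}

\begin{proof}
Extending the field preserves dimensions and the
inclusions~\eqref{eq:lin}, so we may assume that $\F$ is algebraically
closed. Suppose that \eqref{eq:main} is false. Since $\rho\ge\nu$, we
then have $\alpha,\beta<\nu$, and hence $\Delta<\nu$. Put
$s=\Delta/(4\nu)$. Then
\begin{equation}\label{eq:s}
0<s<\tfrac14,\qquad \nu s^2=1+\eta,\qquad s\Delta=4(1+\eta).
\end{equation}

\medskip\noindent\textbf{1. The sites.}
Choose unit vectors $p,r$ in the plane with
$$
p\cdot r=\frac{\alpha(\alpha+\rho)-\beta(\beta+\rho)}{2\nu\rho}.
$$
The numerator is less than $2\nu^2\le2\nu\rho$ in absolute value. So
such vectors exist, and they are not parallel. Let
$$
f=\nu p+\tfrac\rho2\,r,\qquad f'=\nu p-\tfrac\rho2\,r .
$$
Since \eqref{eq:main} is false,
$$
|f|^2=\nu^2+\frac{\rho^2}4+
\frac{\alpha(\alpha+\rho)-\beta(\beta+\rho)}2
>\alpha(\alpha+\rho)+\frac{\rho^2}4 .
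$$
The same computation applies to $f'$, so
\begin{equation}\label{eq:f}
|f|>\tfrac\rho2+\alpha,\qquad |f'|>\tfrac\rho2+\beta .
\end{equation}
Put $q=sf/|f|$ and $q'=sf'/|f'|$. We apply Theorem~\ref{th:price} to
the set $S$ of eight distinct points $\pm p,\pm r,\pm q,\pm q'$. They
lie in the unit disc, so $h(S)\le\pi$.

Let $\sigma=\frac12(|p-r|+|p+r|)$; note that $\sigma\le2$. The
rectangle with vertices $\pm p,\pm r$ has half-perimeter $2\sigma$.
The triangle with vertices $p,r,-r$ has half-perimeter $1+\sigma$. We
shall compare all prices with the number
$$
W=2\nu+(1+\sigma)\rho .
$$

\medskip\noindent\textbf{2. An expensive tensor.}
Consider
$$
\Theta=\sum_{(i,x,z)\in E}[i,x,z]_p\;[x]_{-r}\;[z]_r\;[i]_{-p}.
$$
The space at $-p$ is $\F^n$, and $[i]_{-p}$ is the vector $e_i$.

The index $i$ agrees at $p$ and $-p$. Copy it from these two sites to
$r$, and then from the same two sites to $-r$. Each copy increases the
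price by at most $(\sigma-1)\nu$. The result is
$$
\sum_{(i,x,z)\in E}[i,x,z]_p\;[x,i]_{-r}\;[z,i]_r\;[i]_{-p}.
$$
Number the pairs in each $E_i$ by $j=1,\ldots,M$. Since $E_i$ is a
matching, the number $j$ of the pair $(x,z)$ is determined by $(x,i)$,
and also by $(z,i)$. So at each of the sites $p,r,-r$ we can rename
the basis vector as $[i,j]$; basis vectors that do not occur are sent
to zero. This local map gives the product of two common labels. One is
$i$, with $n$ values, on the rectangle. The other is $j$, with $M$
values, on the triangle. Therefore
$$
P(\Theta)+2(\sigma-1)\nu\ \ge\ 2\sigma\nu+(1+\sigma)(\rho-\eta),
$$
and so
\begin{equation}\label{eq:lower}
P(\Theta)\ge W-3\eta .
\end{equation}

\medskip\noindent\textbf{3. Two summands.}
For each triple in $E$, use \eqref{eq:lin} to write
$e_i=a_{i,x,z}+b_{i,x,z}$ with $a_{i,x,z}\in A_x$ and
$b_{i,x,z}\in B_z$. Then $\Theta=\Theta_A+\Theta_B$, where
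$$
\Theta_A=\sum_{(i,x,z)\in E}[i,x,z]_p\;[x]_{-r}\;[z]_r\;
(a_{i,x,z})_{-p}
$$
and $\Theta_B$ is defined in the same way with $b_{i,x,z}$. Choose
vectors $g_{x,1},\ldots,g_{x,u}$ that span $A_x$, and write
$$
a_{i,x,z}=\sum_{l=1}^u c_{i,x,z,l}\;g_{x,l}.
$$

We build $\Theta_A$ by the following steps. (The arrangement of the
copies is borrowed from the proof of \cite[Lemma~2.2]{cqw}.) The right
column bounds what each step adds to the price. In the first line we
use $|E|=nM\le nR$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
a wire with values $(i,x,z)\in E$ between $p$ and $q$
  & $(\nu+\rho)\,|p-q|$\\
copy $z$ from $p,q$ to $r$
  & $\frac\rho2\,(|p-r|+|r-q|-|p-q|)$\\
copy $x$ from $p,q$ to $-q$
  & $\frac\rho2\,(|p+q|+2s-|p-q|)$\\
copy $x$ from $p,-q$ to $-r$
  & $\frac\rho2\,(|p+r|+|r-q|-|p+q|)$\\
a wire with values $l\le u$ between $q$ and $-q$
  & $2s\log u$\\
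a wire with values $d\le n$ between $-q$ and $-p$
  & $\nu\,|p-q|$
\end{tabular}
\end{center}
At this point we have the tensor
$$
\sum_{(i,x,z)\in E}\ \sum_{l=1}^u\ \sum_{d=1}^n\
[i,x,z]_p\;[x]_{-r}\;[z]_r\;[d]_{-p}\;[i,x,z,l]_q\;[x,l,d]_{-q}.
$$
At $q$, apply the functional that sends $[i,x,z,l]$ to
$c_{i,x,z,l}$. At $-q$, apply the functional that sends $[x,l,d]$ to
the $d$th coordinate of $g_{x,l}$. The result is $\Theta_A$. Adding up
the right column, we get
\begin{equation}\label{eq:upper}
P(\Theta_A)\le 2\nu|p-q|+\rho|r-q|+\rho\sigma+s(\rho+2\log u).
\end{equation}

\medskip\noindent\textbf{4. Both summands are cheap.}
We estimate the two distances in \eqref{eq:upper}. First,
$$
|p-q|\le\tfrac12(1+|p-q|^2)=1-p\cdot q+\tfrac12s^2 .
$$
For the second one, let $q_\perp$ and $f_\perp$ be the lengths of the
components of $q$ and $f$ orthogonal to $r$. Since
$1-r\cdot q\ge\frac12$,
$$
|r-q|=\sqrt{(1-r\cdot q)^2+q_\perp^2}\le1-r\cdot q+q_\perp^2 .
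$$
We have $f_\perp\le\nu$ and $f_\perp\le|f|$, and $|f|>\rho/2$
by~\eqref{eq:f}. Hence
$q_\perp^2=s^2f_\perp^2/|f|^2\le2\nu s^2/\rho$. Together with
$f\cdot q=s|f|$, these estimates give
$$
2\nu|p-q|+\rho|r-q|\le2\nu+\rho-2s|f|+3\nu s^2 .
$$
Substitute this into \eqref{eq:upper}, and use \eqref{eq:f} and
\eqref{eq:s}:
$$
P(\Theta_A)\le W-2s\bigl(|f|-\tfrac\rho2-\log u\bigr)+3\nu s^2
<W-2s\Delta+3\nu s^2=W-5(1+\eta).
$$
The same bound holds for $\Theta_B$. To see this, exchange the roles
of $x$ and $z$, and replace $r,q,f,u$ by $-r,q',f',v$; this changes
neither $\Theta$ nor $\sigma$. Now \eqref{eq:sum} gives
$$
P(\Theta)<W-5(1+\eta)+\pi<W-3\eta,
$$
which contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Bounds for the addressing function}

\begin{theorem}\label{th:golden}
Let $*$ be a Latin square operation on $n\ge2$ elements, for example
$x\oplus z$ or $x+z\bmod n$. If $y(x*z)$ has a linear decomposition of
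size $(u,v)$ over some field, then
$$
\max(u,v)\ge n^{\varphi}\,2^{-4\sqrt{\log n}} .
$$
Moreover, if $u=n^\kappa$ and $v=n^\lambda$ with
$\kappa,\lambda\le1$, then
$$
\kappa^2+\kappa+\lambda^2+\lambda\ge2-O(1/\sqrt{\log n}).
$$
Both bounds hold for each of the three kinds of decompositions in
Proposition~\ref{pr:linear}.
\end{theorem}

So the exponent of the best linear decomposition of $y(x\oplus z)$
over $\F_2$ lies between $0.618$ and $0.73$.

\begin{proof}
Apply Theorem~\ref{th:main} with $\rho=\nu$, $\eta=0$ and
$\Delta=4\sqrt\nu$. Dividing \eqref{eq:main} by $\nu^2$ gives the
second claim. For the first, let $\omega=\max(\alpha,\beta)$. Then
$\omega(\omega+\nu)\ge\nu^2$. Since $\varphi(\varphi+1)=1$, this means
that $\omega\ge\varphi\nu$.
\end{proof}

\textbf{Remarks}.

\textbf{1}. Counting gives only the tradeoff
$\kappa+\lambda\ge1-o(1)$. For small $\lambda$, our bound reads
$\kappa\ge1-\lambda/3-O(\lambda^2)-o(1)$. Protocols with arbitrarily
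small $\lambda>0$ and with $\kappa<1$ were found by Sun~\cite{sun}.

\textbf{2}. It is essential that each table entry is a single field
element. If the entries are sufficiently long bit strings, then linear
messages of the length of $\sqrt n$ entries are enough. This is the
caching scheme of Maddah-Ali and Niesen~\cite{man} for $n$ files and
$n$ users, with caches holding $\lfloor\sqrt n\rfloor$ files. Take
$b(y,z)$ to be the cache of user $z$, and $a(x,y)$ to be the broadcast
sent when every user $z$ asks for file $x*z$. So no argument that
applies equally to entries of all lengths, as the usual counting and
entropy arguments do, can prove Theorem~\ref{th:golden}.

\textbf{3}. There is a connection with matrix rigidity. Suppose that
the character table of an abelian group is the sum of a matrix of rank
$v$ and a matrix with at most $u$ nonzero entries in each row. In the
Fourier basis, $e_{x+z}$ is the coordinatewise product of rows $x$ and
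$z$. Splitting row $x$ into its two parts gives a linear decomposition
of size $(u,v)$. The rigidity bounds of~\cite{cqw} therefore limit
decompositions of this special form. Theorem~\ref{th:golden} allows
arbitrary subspaces. It also covers $\oplus$ in characteristic $2$,
where there is no Fourier basis and where the constructions
of~\cite{bgkl,al} live.

\section{Probabilistic decompositions}

Now let the decoder make errors. We work over $\F_2$ and keep the
messages affine in $y$. The exponent does not change, even if the
advantage over guessing is only $n^{-o(1)}$.

\begin{theorem}\label{th:prob}
Let $*$ be a Latin square operation on $n\ge2$ elements, and let
$0<\varepsilon\le\frac12$. Suppose that the messages $a(x,y)\in\F_2^u$
and $b(y,z)\in\F_2^v$ are affine in $y$, and that some function of
$x$, $z$ and the messages equals $y(x*z)$ with probability at least
$\frac12+\varepsilon$ for uniformly random $x,y,z$. Then
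$$
\max(u,v)\ge\varepsilon\,n^\varphi\,
2^{-4\sqrt{\log n\cdot\log(2/\varepsilon)}} .
$$
\end{theorem}

The same bound follows when the three parties share random bits,
provided that the messages are affine for each value of these bits.
It is enough to fix the value with the largest success probability.

\begin{proof}
If $\varepsilon n\le1$, the right side is at most $1$ and there is
nothing to prove. Otherwise define $A_x$ and $B_z$ as in the first
case of Proposition~\ref{pr:linear}. Call a pair $(x,z)$ \emph{good}
if $e_{x*z}\in A_x+B_z$. For any other pair, there is a vector $y^*$
whose addition flips $y(x*z)$ and preserves both messages. On such a
pair the decoder is right for exactly half of all $y$. Hence there are
at least $2\varepsilon n^2$ good pairs.

Each index $i$ equals $x*z$ for exactly $n$ pairs. The indices with
fewer than $\varepsilon n$ good pairs account for at most
$\varepsilon n^2$ good pairs. So there are
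$m=\lceil\varepsilon n\rceil\ge2$ indices with at least $m$ good pairs
each. Keep $m$ good pairs for each of these indices, and project all
the subspaces onto the corresponding $m$ coordinates. We get a linear
decomposition of a pattern with parameters $(m,n,m)$.

For this pattern $\rho=\log n$, $\eta\le\log(1/\varepsilon)$ and
$\nu=\rho-\eta$. Let $\omega=\log\max(u,v)+\Delta$.
Theorem~\ref{th:main} gives $\omega(\omega+\rho)\ge(\rho-\eta)^2$. By
the triangle inequality,
$$
\omega\ge\sqrt{(\rho-\eta)^2+\rho^2/4}-\rho/2
\ge\sqrt{\rho^2+\rho^2/4}-\eta-\rho/2=\varphi\rho-\eta .
$$
It remains to note that
$\Delta\le4\sqrt{\log n\cdot\log(2/\varepsilon)}$.
\end{proof}

\section{Applications to private information retrieval}

Two servers hold the same table $y\in\F^n$. A user wants to read $y_i$
without disclosing $i$ to either of them~\cite{cgks}. The user draws a
pair $(x,z)$ of $k$-bit queries from a distribution $D_i$ and sends
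one query to each server. The servers answer with $a(x,y)$ and
$b(y,z)$, each consisting of $w$ field elements. The scheme is
\emph{perfectly private} if the distribution of $x$ and the
distribution of $z$, taken separately, do not depend on~$i$.

We call the scheme \emph{linear} if the answers are linear in $y$. Its
\emph{success rate} is at least $\varepsilon$ if, for every $i$, with
probability at least $\varepsilon$ over $D_i$ the queries are such
that the answers determine $y_i$. As in Proposition~\ref{pr:linear},
this event means that $e_i\in A_x+B_z$. A scheme without errors has
success rate $1$. Over $\F_2$, a linear scheme that is right with
probability at least $\frac12+\varepsilon$ for all $i$ and $y$ has
success rate at least $2\varepsilon$, by the argument of the previous
section.

The schemes of Chor, Goldreich, Kushilevitz and Sudan~\cite{cgks}, of
Dvir and Gopi~\cite{dg}, and of Ball, Podolskii and Prior~\cite{bpp}
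are all linear. The last one has communication
$2^{O((\log\log n)^2)}$. In the other direction, Wehner and de
Wolf~\cite{wdw} proved the bound $(5-o(1))\log n$ for all schemes, and
Lee has raised the constant to $6$ (see~\cite{bpp}). For linear
schemes over $\F_2$, Goldreich, Karloff, Schulman and
Trevisan~\cite{gkst} proved that $k=\Omega(n/2^w)$, which gives
nothing once $w\ge\log n$. Razborov and Yekhanin~\cite{ry} proved a
polynomial bound for the narrower class of bilinear group-based
schemes.

\begin{theorem}\label{th:pir}
Fix $\varepsilon\in(0,1]$. Consider one-round, perfectly private,
linear two-server schemes with success rate at least $\varepsilon$,
over any field.

\textup{\textbf{(1)}} If $w\le2^{\sqrt{\log n}}$, then
$k=\Omega(\log^{3/2}n)$. In particular, every such scheme has
$k+w=\Omega(\log^{3/2}n)$.

\textup{\textbf{(2)}} If $k\le c\log n$ for a constant $c\ge1$, then
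$w\ge n^{\gamma-o(1)}$, where $\gamma=(\sqrt{c^2+4}-c)/2>0$.
\end{theorem}

So in a linear scheme, queries of logarithmic length force answers of
polynomial length. The sampling argument of Katz and
Trevisan~\cite{kt} gives the exponent $1-c/2$ here, which is positive
only for $c<2$.

\begin{proof}
We first pass from distributions to matchings, in the spirit
of~\cite{kt,gkst}. Let $\mu(x)$ and $\mu'(z)$ be the probabilities of
the queries; by privacy they do not depend on $i$. Put
$K=\max(2^k,n)$. Replace each $x$ by $m_x=\lceil K\mu(x)\rceil$
clones, all with the subspace $A_x$. Replace each $z$ by
$m'_z=\lceil K\mu'(z)\rceil$ clones, all with the subspace $B_z$.
There are at most $K+2^k\le2K$ clones on each side.

Fix $i$. For each pair with $D_i(x,z)>0$ and $e_i\in A_x+B_z$, join
every clone of $x$ to every clone of $z$ by an edge of weight
$KD_i(x,z)/(m_xm'_z)$. The edges at a clone of $x$ have total weight
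at most $K\mu(x)/m_x\le1$, and the same holds for clones of $z$. The
total weight of all edges is at least $\varepsilon K$. So every vertex
cover of this bipartite graph has at least $\varepsilon K$ vertices.
By K\H{o}nig's theorem, the graph has a matching $E_i$ of size
$\lceil\varepsilon K\rceil$.

We have obtained a pattern with parameters
$(n,2K,\lceil\varepsilon K\rceil)$ and a linear decomposition of size
$(w,w)$. Here $1+\eta\le\log(4/\varepsilon)$. With $\nu=\log n$ and
$\omega=\log w+4\sqrt{\nu\log(4/\varepsilon)}$,
Theorem~\ref{th:main} gives
$$
\omega\,\bigl(\omega+\max(k,\nu)+1\bigr)\ge\nu^2 .
$$

\textbf{1}. If $\log w\le\sqrt\nu$, then $\omega=O(\sqrt\nu)$, so
$\max(k,\nu)=\Omega(\nu^{3/2})$. For large $n$ this forces
$k=\Omega(\nu^{3/2})$. If $\log w>\sqrt\nu$, then $w$ itself is
$\Omega(\nu^{3/2})$.

\textbf{2}. Dividing by $\nu^2$, we get
$(\omega/\nu)(\omega/\nu+c+o(1))\ge1$. Since $\gamma(\gamma+c)=1$, it
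follows that $\omega\ge(\gamma-o(1))\nu$. Finally,
$\log w=\omega-O(\sqrt\nu)$.
\end{proof}

\subsection*{Remarks and questions}

\textbf{1}. The main question that we leave open concerns Boolean
decompositions in which both the messages and the decoder are
arbitrary. For the addressing function we cannot improve on
$\Omega(\sqrt n)$ in that model. Our proof needs the splitting
$\Theta=\Theta_A+\Theta_B$, and we do not know how to get it from a
general decomposition.

\textbf{2}. What is the true exponent for linear decompositions of
$y(x\oplus z)$? The proof uses only the Latin square property, and not
the group law. Is there a family of Latin squares for which the
exponent $\varphi$ is attained?

\textbf{3}. Theorem~\ref{th:golden} covers continuously differentiable
real messages. In Hilbert's problem, the continuous and the smooth
cases have opposite answers. Does the bound remain true for messages
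that are only continuous?

\textbf{4}. The exponent $3/2$ in Theorem~\ref{th:pir} is caused by
the term $\Delta$, which pays for the additive loss
in~\eqref{eq:sum}. If $\Delta$ could be replaced by $O(1+\eta)$, the
same proof would give $k+w=\Omega(\log^2n/\log\log n)$. Is
Theorem~\ref{th:main} true in this stronger form?

\begin{thebibliography}{99}

\bibitem{abelson} H.~Abelson, Lower bounds on information transfer in
distributed computations. \emph{J. ACM} 27 (1980), 384--392.

\bibitem{ambainis} A.~Ambainis, Upper bounds on multiparty
communication complexity of shifts. \emph{STACS 1996}, 631--642.

\bibitem{al} A.~Ambainis, S.~V.~Lokam, Improved upper bounds on the
simultaneous messages complexity of the generalized addressing
function. \emph{LATIN 2000}, 207--216.

\bibitem{bgkl} L.~Babai, A.~G\'al, P.~G.~Kimmel, S.~V.~Lokam,
Communication complexity of simultaneous messages. \emph{SIAM J.
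Comput.} 33 (2003), 137--166.

\bibitem{bpp} M.~Ball, V.~Podolskii, M.~Prior, Quasipolynomial-size
private simultaneous messages, improved PIR and LDC.
arXiv:2612.15483 (2026).

\bibitem{cqw} Y.~Cao, H.~Qi, H.~Wang, Separating
$\mathsf{PH}^{\mathsf{cc}}$ from $\mathsf{PSPACE}^{\mathsf{cc}}$ via
Walsh--Hadamard rigidity. arXiv:2612.21418 (2026).

\bibitem{cgks} B.~Chor, O.~Goldreich, E.~Kushilevitz, M.~Sudan,
Private information retrieval. \emph{J. ACM} 45 (1998), 965--981.

\bibitem{dg} Z.~Dvir, S.~Gopi, 2-server PIR with subpolynomial
communication. \emph{J. ACM} 63 (2016), article 39.

\bibitem{gkst} O.~Goldreich, H.~Karloff, L.~J.~Schulman, L.~Trevisan,
Lower bounds for linear locally decodable codes and private
information retrieval. \emph{Comput. Complexity} 15 (2006), 263--296.

\bibitem{kt} J.~Katz, L.~Trevisan, On the efficiency of local decoding
procedures for error-correcting codes. \emph{STOC 2000}, 80--86.

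\bibitem{man} M.~A.~Maddah-Ali, U.~Niesen, Fundamental limits of
caching. \emph{IEEE Trans. Inform. Theory} 60 (2014), 2856--2867.

\bibitem{nw} N.~Nisan, A.~Wigderson, Rounds in communication
complexity revisited. \emph{SIAM J. Comput.} 22 (1993), 211--219.

\bibitem{openai} OpenAI, two preprints (2026) on Euclidean spectral
points and prices of tensors, cited in~\cite{cqw} as [Ope26a,
Theorem~1.2] and [Ope26b, Theorem~2.1]. The result is quoted here
from~\cite{cqw}.

\bibitem{prs} P.~Pudl\'ak, V.~R\"odl, J.~Sgall, Boolean circuits,
tensor ranks, and communication complexity. \emph{SIAM J. Comput.} 26
(1997), 605--633.

\bibitem{ry} A.~Razborov, S.~Yekhanin, An $\Omega(n^{1/3})$ lower
bound for bilinear group based private information retrieval.
\emph{Theory of Computing} 3 (2007), 221--238.

\bibitem{shen} A.~Shen, Decomposition complexity. \emph{Journ\'ees
Automates Cellulaires 2010}; arXiv:1012.1283.

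\bibitem{sun} X.~Sun, A 3-party simultaneous protocol for SUM-INDEX.
\emph{Algorithmica} 36 (2003), 89--111.

\bibitem{wdw} S.~Wehner, R.~de~Wolf, Improved lower bounds for locally
decodable codes and private information retrieval. \emph{ICALP 2005},
1424--1436.

\end{thebibliography}
\end{document}
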